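# Discrete Optimal Control: The Radius of Weak Local Optimality of a Steady State

Claude

*Autonomous unpublished manuscript*

We ask how large a neighborhood of optimality the accessory problem guarantees when the horizon $N$ is long. We consider time-invariant problems with $C^4$ data, $n$ states and a variable final endpoint, at a steady extremal whose linearization is controllable and whose second variation is positive for every $N$. We find the exact order of the guaranteed radius. It is either exponentially small or equal to $N^{-\kappa}$, with an explicit rational $\kappa\in[0,2n]$. This order is attained for generic cubic terms in the cost or, in one case, for a suitable quartic term. The exponent is an integer if the final endpoint is fixed or $n\le 9$, and its least noninteger value is $56/9$.

*Key Words:* discrete optimal control; accessory problem; weak local minimum; long horizon; Jacobi system; Riccati equation; resonance; variable endpoint.

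## 1. INTRODUCTION

Fix integers $n,m\ge1$ and $0\le r\le n$, and let the horizon $N\ge2$ vary. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell^p$-norm of a sequence, and $W[y]:=y^TWy$. The letters $c,C$ denote positive constants independent of $N$, and $a_N\asymp b_N$ means $cb_N\le a_N\le Cb_N$. We study the problems

$$
\begin{aligned}
&\text{minimize}\quad \mathcal F(x,u):=K(x_{N+1})+\sum_{k=0}^N g(x_{k+1},u_k),\\
&\Delta x_k=f(x_{k+1},u_k),\quad 0\le k\le N,\qquad x_0=0,\quad \varphi(x_{N+1})=0,
\end{aligned}\tag{P}
$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $\varphi:\mathbb R^n\to\mathbb R^r$. A pair satisfying the constraints is *feasible*. Put $\mathcal A:=f_x(0,0)$, $\mathcal B:=f_u(0,0)$ and $M:=\nabla\varphi(0)$. Our assumptions are the following.

**(A1)** The functions $f,g,K,\varphi$ are of class $C^4$ and vanish at the origin, $\operatorname{rank}M=r$, and $\operatorname{rank}(\mathcal B,\mathcal A\mathcal B,\dots,\mathcal A^{n-1}\mathcal B)=n$.

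**(A2)** There are $p\in\mathbb R^n$ and $\gamma\in\mathbb R^r$ such that $\mathcal H:=g+p^Tf$ has zero gradient at the origin and $p=\nabla K^T(0)+M^T\gamma$. For every $N$, the functional

$$
\mathcal J_N(\eta,v):=\tfrac12\Gamma[\eta_{N+1}]+\tfrac12\sum_{k=0}^N\Omega(\eta_{k+1},v_k)
$$

is positive on all nonzero pairs with $\Delta\eta_k=\mathcal A\eta_{k+1}+\mathcal Bv_k$, $\eta_0=0$ and $M\eta_{N+1}=0$.

Here $\Gamma:=\nabla^2(K+\gamma^T\varphi)(0)$, and $\Omega(\eta,v)=P[\eta]+2\eta^TQv+R[v]$ is the Hessian form of $\mathcal H$ at the origin. Minimizing $\mathcal J_N$ is the *accessory problem*.

Hilscher and Zeidan [5] derived the accessory problem for (P), with time-dependent data, and showed that its functional is nonnegative at a controllable weak local minimum. They obtained sufficiency criteria in [6]. For the underlying theory of quadratic functionals see [1, 3, 4]. By [5, Theorem 4], under a normality hypothesis, nonnegativity on one interval gives positivity on all shorter intervals with the same final point. At a steady state this closes the gap between necessary and sufficient conditions. Under the invertibility hypotheses of [5], the zero pair is a weak local minimum for every $N$ exactly when (A2) holds (Lemma 1 and Theorem 2 below).

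The definition of a weak local minimum contains a number $\epsilon$, however, and these results do not say how it depends on $N$.

**Definition 1** (radius). The *radius* $\rho_N$ is the largest $\epsilon\in[0,1]$ such that $\mathcal F(x,u)\ge0$ for every feasible pair with $\|(x,u)\|_\infty:=\max\{\|x\|_\infty,\|u\|_\infty\}<\epsilon$.

The closest results known to us concern uniformly nondegenerate problems. Na and Anitescu [10] proved horizon-independent sensitivity estimates under a uniform second-order condition. Huang and Song [7] obtained a horizon-independent neighborhood of existence and uniqueness for extremals, assuming hyperbolicity and transversality. Pal, Chiu and Gupta [11] deduced uniform coercivity, local uniqueness and local optimality from a strict matrix inequality at the steady state. Without such uniformity one can use Taylor's formula and the least eigenvalue of $\mathcal J_N$, whose behavior for Toeplitz forms is classical [8, 12]. That estimate is in general far from sharp (Remark 2).

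The aim of this paper is to find the best lower bound for $\rho_N$ that can be deduced from the accessory problem, assuming only (A1) and (A2). If an exponentially decaying solution of the Jacobi system satisfies the final boundary conditions, the bound is exponentially small. Otherwise it is $N^{-\kappa}$, where $\kappa$ is the largest of three numbers. They come from the Jordan blocks on the unit circle, from resonances $\lambda_1\lambda_2\lambda_3=1$ among their eigenvalues, and from the variable endpoint. The last number can be a fraction.

Section 2 defines the rate. In Section 3 we compare $\mathcal F$ from both sides with a simpler functional that involves no equation of motion. Sections 4 and 5 contain the lower and upper bounds. The main result (Theorem 4), its consequences and examples are in Section 6.

## 2. PRELIMINARY RESULTS

We first explain assumption (A2). The second half of the next proof is the argument of [5, Lemma 2].

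**Lemma 1.** *Let (A1) hold, let $I-\mathcal A$ be invertible, and let the zero pair be a weak local minimum for every $N$. Then $p,\gamma$ as in (A2) exist. If $R$ and $I-\mathcal A+\mathcal BR^{-1}Q^T$ are invertible, then (A2) holds.*

*Proof.* For $N\ge n$, the rank condition gives $M$-controllability. By [5, Theorem 3] there are multipliers with

$$
-\Delta p_k=g_x^T+\mathcal A^Tp_k,\qquad g_u^T+\mathcal B^Tp_k=0,\qquad p_{N+1}=\nabla K^T(0)+M^T\gamma,
$$

for which the second variation is nonnegative. The differences $\pi_k:=\Delta p_k$ satisfy

$$
\pi_{k+1}=(I-\mathcal A^T)\pi_k,\qquad \mathcal B^T\pi_k=0 \tag{1}
$$

for $0\le k<N$. The first $n$ of these equations force $\pi_0=0$, so $p_k$ is a constant $p$. By the rank conditions, $p$ and $\gamma$ do not depend on $N$. Hence $\mathcal J_N\ge0$ for all $N$.

If $\mathcal J_N(\eta,v)=0$, precede $(\eta,v)$ by $n$ zero steps. The new pair minimizes $\mathcal J_{N+n}$, so for some $q$ it solves the Jacobi system

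$$
\Delta\eta_k=\mathcal A\eta_{k+1}+\mathcal Bv_k,\quad
\Delta q_k=P\eta_{k+1}+Qv_k-\mathcal A^Tq_k,\quad
Q^T\eta_{k+1}+Rv_k=\mathcal B^Tq_k. \tag{2}
$$

On the first $n$ steps $q$ solves (1), whence $q_0=0=\eta_0$. By the invertibility hypotheses, (2) has at most one forward solution. Thus $(\eta,v)=0$. ∎

From now on (A1) and (A2) are in force. We count time from the final endpoint: $y_t:=x_{N+1-t}$ and $z_t:=u_{N-t}$ for $0\le t\le N$, and $y_t=0$, $z_t=0$ for $t>N$. The constraints become

$$
y_{t+1}=y_t-f(y_t,z_t),\qquad \varphi(y_0)=0. \tag{3}
$$

The next lemma is a discrete form of the classical construction of an extremal solution of the algebraic Riccati equation [14]. We include a proof because no invertibility is assumed.

**Lemma 2** (Riccati equation). *There are a symmetric $W$, a positive definite $D$ and a matrix $F$ such that, for all $y,z$,*

$$
\Omega(y,z)+W[(I-\mathcal A)y-\mathcal Bz]-W[y]=D[z-Fy], \tag{4}
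$$

*and the following hold. The matrix $\Phi:=I-\mathcal A-\mathcal BF$ has spectral radius at most $1$. The matrix $S:=\Gamma+W$ is nonnegative on $\operatorname{Ker}M$. Every power of $\Phi$ is injective on the subspace*

$$
\mathcal N:=\{\zeta\in\operatorname{Ker}M: S[\zeta]=0\}.
$$

*Proof.* A *path* is a finitely supported solution $(y_t,z_t)_{t\ge0}$ of $y_{t+1}=(I-\mathcal A)y_t-\mathcal Bz_t$, and its *cost* is $\sum\Omega(y_t,z_t)$. By (A2), every nonzero path with $My_0=0$ has cost greater than $-\Gamma[y_0]$.

Let $W[\zeta]$ be the infimum of the cost over paths with $y_0=\zeta$. Such paths exist by controllability. The infimum is finite, since a fixed piece leading from $0$ to $\zeta$ can be placed in front of each of them. The minimum over paths supported in a fixed long interval is a quadratic form in $\zeta$, and $W$ is the limit of these forms. Clearly $S\ge0$ on $\operatorname{Ker}M$.

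By the definition of $W$, the left side of (4) has infimum zero over $z$ for each $y$. Being a quadratic form, it equals $D[z-Fy]$ for some $D\ge0$ and some $F$. With $w_t:=z_t-Fy_t$, a path satisfies $y_{t+1}=\Phi y_t-\mathcal Bw_t$ and has cost $W[y_0]+\sum D[w_t]$.

Suppose that $Dw=0$ with $w\ne0$. Choose $\alpha_0,\dots,\alpha_n$, not all zero, with $\sum\alpha_t\Phi^{n-t}\mathcal Bw=0$. The inputs $w_t=\alpha_tw$ give a nonzero path from $0$ of zero cost, which is impossible. Thus $D>0$. Similarly, if $\zeta\in\mathcal N$ and $\Phi^t\zeta=0$, the zero input gives a path of cost $-\Gamma[\zeta]$, so $\zeta=0$.

Finally, let $l\Phi=\lambda l$ with $|\lambda|>1$. Every path satisfies $ly_0=\sum\lambda^{-t-1}l\mathcal Bw_t$. For each $y_0$ the infimum of $\|w\|_2$ over paths is zero. Hence $l=0$. ∎

Write $\mathbb R^n=\mathcal X_{\rm st}\oplus\mathcal X_{\rm c}$ for the splitting corresponding to the eigenvalues of $\Phi$ inside and on the unit circle. Accordingly write $y=y^{\rm st}+y^{\rm c}$, and put $\mathcal N_{\rm st}:=\mathcal N\cap\mathcal X_{\rm st}$.

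*Remark 1.* Differentiating (4) shows that $\eta_k=\Phi^{N+1-k}\zeta$, $v_k=F\eta_{k+1}$, $q_k=W\eta_k$ solve (2). They satisfy $M\eta_{N+1}=0$ and the transversality condition $q_{N+1}+\Gamma\eta_{N+1}\perp\operatorname{Ker}M$ exactly when $\zeta\in\mathcal N$. Thus $\mathcal N\neq\{0\}$ is the counterpart at $k=-\infty$ of an interval conjugate to $N+1$ in the sense of [5].

Index the complex Jordan blocks of $\Phi$ on $\mathcal X_{\rm c}$ by $b$. Block $b$ has eigenvalue $\lambda_b$, $|\lambda_b|=1$, and size $s_b$. Choose a basis $\xi_{b,j}$, $0\le j<s_b$, in which the coordinates $y^{b,j}$ of $y^{\rm c}$ satisfy

$$
(\Phi y)^{b,j}=\lambda_b\,(y^{b,j}+y^{b,j+1}),\qquad y^{b,j}:=0\ \text{ for } j\ge s_b. \tag{5}
$$

On $\mathcal X_{\rm c}$ we then have

$$
(\Phi^ty)^{b,j}=\lambda_b^t\sum_{i\ge0}\binom ti y^{b,j+i},\qquad t\in\mathbb Z. \tag{6}
$$

Put $d_{b,j}:=2(s_b-j)-1$. A triple of blocks, with repetitions allowed, is *resonant* if $\lambda_{b_1}\lambda_{b_2}\lambda_{b_3}=1$. A maximum over the empty set is $0$.

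**Definition 2** (rate). Set

$$
\kappa_0:=\max_b s_b,\qquad
\kappa_1:=\max\{s_{b_2}+s_{b_3}:(b_1,b_2,b_3)\text{ resonant},\ s_{b_1}\ge s_{b_2}\ge s_{b_3}\}.
$$

If $\mathcal N_{\rm st}=\{0\}$, every nonzero $\zeta\in\mathcal N$ has a nonempty support $\operatorname{supp}\zeta:=\{(b,j):\zeta^{b,j}\ne0\}$. In this case set

$$
d(\zeta):=\min_{\operatorname{supp}\zeta}d_{b,j},\qquad
\tau(\zeta):=\max_{\operatorname{supp}\zeta}\frac j{d_{b,j}},\qquad
\kappa_2:=\max_{0\ne\zeta\in\mathcal N}d(\zeta)\bigl(1-\tau(\zeta)\bigr),
$$

$$
\kappa:=\max\{\kappa_0,\kappa_1,\kappa_2\},\qquad \sigma_N:=N^{-\kappa}.
$$

If $\mathcal N_{\rm st}\ne\{0\}$, set

$$
\sigma_N:=\min\{|\Phi^{N+1}\zeta|^2:\zeta\in\mathcal N_{\rm st},\ |\zeta|=1\}.
$$

The rate $\sigma_N$ is positive by Lemma 2, and it is computed from the accessory problem alone.

**Lemma 3.** *Let $\mathcal N_{\rm st}\ne\{0\}$. Then $\sigma_N\asymp N^\nu\beta^N$ for some $\nu\in\mathbb Z$ and $0<\beta<1$. There are $\zeta_N\in\mathcal N_{\rm st}$, converging to a nonzero vector, such that $|\Phi^{N+1}\zeta_N|^2\le C\sigma_N$.*

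*Proof.* Use on $\mathcal X_{\rm st}$ the equivalent norm in which a Jordan basis is orthonormal, the nonsingular blocks being normalized as in (5). Let $G_N$ be the matrix, in a fixed basis of $\mathcal N_{\rm st}$, of the squared norm of $\Phi^{N+1}\zeta$. It is positive definite. For $N\ge n$, by (6), its entries are finite real combinations of sequences $N^\nu\beta^N$ with $\beta>0$.

Any nonzero quotient of such combinations is asymptotic to a constant multiple of some $N^\nu\beta^N$. So one diagonal entry $(G_N^{-1})_{ii}$ is the largest for all large $N$, and $(G_N^{-1})_{ii}\asymp\|G_N^{-1}\|\asymp1/\sigma_N$. This gives the first claim, with $\beta<1$ because $\sigma_N$ decays exponentially.

Let $\zeta_N$ be the $i$th column of $G_N^{-1}$ divided by $(G_N^{-1})_{ii}$. Its coordinates are bounded quotients of the above type, so they converge. The $i$th coordinate is $1$, and $G_N[\zeta_N]=1/(G_N^{-1})_{ii}$. ∎

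## 3. FEASIBLE PAIRS AND THE REDUCED FUNCTIONAL

In this section we remove the controls and the constraints, with estimates uniform in $N$. Let $\mathcal Y_N$ be the space of sequences $(y_t)_{t\ge0}$ in $\mathbb R^n$ that vanish for $t>N$. For $y\in\mathcal Y_N$ put

$$
e_t:=y_{t+1}-\Phi y_t,\qquad E(y):=\operatorname{dist}(y_0,\mathcal N)^2+\|e\|_2^2.
$$

A real cubic form on $\mathbb R^n$ is *resonant* if it is a complex combination of monomials $y^{b_1,j_1}y^{b_2,j_2}y^{b_3,j_3}$ with $(b_1,b_2,b_3)$ resonant. These forms make up the generalized eigenspace of the operator $V\mapsto V\circ\Phi$ for the eigenvalue $1$. Consequently every cubic form $h$ can be written as

$$
h=h^\circ+V\circ\Phi-V, \tag{7}
$$

where $h^\circ$ is the spectral projection of $h$ onto the resonant forms and the cubic form $V$ depends linearly on $h$. This is the usual homological equation of normal form theory [2].

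**Theorem 1** (reduction). *There are a resonant cubic form $g^\circ$, a cubic form $K^\circ$ and $\epsilon_0>0$, all independent of $N$, such that the following hold with*

$$
\Theta(y):=K^\circ(y_0)+\sum_tg^\circ(y_t).
$$

(i) *If a feasible pair has $\|(x,u)\|_\infty\le\epsilon_0$ and $y$ is its reversed state, then*

$$
\mathcal F(x,u)\ge cE(y)+\Theta(y)-C\|y\|_4^4. \tag{8}
$$

(ii) *Let $N\ge n$, $y\in\mathcal Y_{N-n}$, $y_0\in\mathcal N$ and $\|y\|_\infty\le\epsilon_0$. Then some feasible pair satisfies $\|(x,u)\|_\infty\le C\|y\|_\infty$ and*

$$
\mathcal F(x,u)\le CE(y)+\Theta(y)+C\|y\|_4^4, \tag{9}
$$

$$
\|x\|_4^4\ge\tfrac1{16}\|y\|_4^4-E(y). \tag{10}
$$

(iii) *If cubic forms $\tilde g(x)$, $\tilde K(x)$ are added to $g$, $K$, the resulting map $(\tilde g,\tilde K)\mapsto(g^\circ,K^\circ)$ is affine and onto the space of pairs of cubic forms with resonant first member.*

*Proof.* (i) Put $w_t:=z_t-Fy_t$ and $\hat K(y):=K(y)+\gamma^T\varphi(y)-p^Ty+\frac12W[y]$. By (3) and telescoping,

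$$
\mathcal F=\hat K(y_0)+\sum_{t=0}^N\Bigl\{\mathcal H(y_t,z_t)+\tfrac12W[y_t-f(y_t,z_t)]-\tfrac12W[y_t]\Bigr\}.
$$

By (A2), (4) and Taylor's formula, the term in braces is $\frac12D[w_t]+h(y_t)+O(\omega_t)$, where $h$ is a cubic form and

$$
\omega_t:=|w_t||y_t|^2+|w_t|^3+|y_t|^4.
$$

Moreover,

$$
e_t=-\mathcal Bw_t+O(|y_t|^2+|w_t|^2). \tag{11}
$$

Apply (7) and set $g^\circ:=h^\circ$. By (11), $V(\Phi y_t)=V(y_{t+1})+O(\omega_t)$. Therefore

$$
\sum h(y_t)=\sum g^\circ(y_t)-V(y_0)+O\Bigl(\sum\omega_t\Bigr).
$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{Ker}M$. Near the origin, $\varphi(y_0)=0$ is equivalent to $y_0=\Pi y_0+\psi(\Pi y_0)$, where $\psi$ takes values in $(\operatorname{Ker}M)^\perp$ and $\psi(\zeta)=O(|\zeta|^2)$. The function $\hat K$ has zero gradient and Hessian $S$ at the origin. So, for a cubic form $K_3$,

$$
\hat K(y_0)=\tfrac12S[\Pi y_0]+K_3(y_0)+O(|y_0|^4).
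$$

Set $K^\circ:=K_3-V$. By Lemma 2, $S[\Pi y_0]$ lies between two positive multiples of

$$
\operatorname{dist}(\Pi y_0,\mathcal N)^2=\operatorname{dist}(y_0,\mathcal N)^2+O(|y_0|^4).
$$

For every $\theta>0$ we have $|w||y|^2\le\theta|w|^2+\theta^{-1}|y|^4$. Choose first $\theta$ and then $\epsilon_0$ small. With $G:=\operatorname{dist}(y_0,\mathcal N)^2+\|w\|_2^2$, we obtain

$$
cG-C\|y\|_4^4\le\mathcal F-\Theta(y)\le CG+C\|y\|_4^4. \tag{12}
$$

Since $E(y)\le C(G+\|y\|_4^4)$ by (11), inequality (8) follows.

(ii) By controllability, choose $L$ with $\Phi-\mathcal BL$ nilpotent, and a norm $|\cdot|_*$ in which this matrix has norm at most $1/4$. We construct a solution $\hat y$ of (3), and write $\delta:=\hat y-y$. Take $\hat y_0:=y_0+\psi(y_0)$, and for $t\le N-n$ use the control $z_t=F\hat y_t+w_t$ with $w_t:=L\delta_t$. Then $\delta_0=O(|y_0|^2)$ and

$$
\delta_{t+1}=(\Phi-\mathcal BL)\delta_t-e_t+O(|y_t|^2+|\delta_t|^2),
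$$

where $e_t$ refers to the given sequence $y$. After $\epsilon_0$ is decreased, induction gives

$$
|\delta_{t+1}|_*\le\tfrac12|\delta_t|_*+C(|e_t|+|y_t|^2),\qquad |\delta_{t+1}|\le C\|y\|_\infty .
$$

During the last $n$ steps $y$ vanishes. By the rank condition and the implicit function theorem, these steps can steer $\hat y_{N+1-n}=\delta_{N+1-n}$ to $0$, with states and controls of size $O(|\delta_{N+1-n}|)$. The resulting pair is feasible and has norm at most $C\|y\|_\infty$. Young's convolution inequality gives

$$
\|\delta\|_2^2+\|w\|_2^2\le C\bigl(E(y)+\|y\|_4^4\bigr).
$$

The same bound holds for $\operatorname{dist}(\hat y_0,\mathcal N)^2$, for $\|\hat y\|_4^4$, and for

$$
|\Theta(\hat y)-\Theta(y)|\le C\sum\bigl(|\delta_t||y_t|^2+|\delta_t|^3\bigr).
$$

Thus (12), applied to $\hat y$, yields (9). Inequality (10) follows, for small $\epsilon_0$, from $\|\hat y\|_4^4\ge\frac18\|y\|_4^4-\|\delta\|_\infty^2\|\delta\|_2^2$.

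(iii) The additions do not change the accessory problem. They replace $h$ by $h+\tilde g$ and $K_3$ by $K_3+\tilde K$, which proves the claim. ∎

## 4. THE LOWER BOUND

We first estimate the terms of (8) by $E$. Inequality (14) is an interpolation inequality of Landau–Kolmogorov type; compare [9].

**Lemma 4.** *Let $y\in\mathcal Y_N$, $E:=E(y)$ and $\|y\|_\infty\le\epsilon$. For all $(b,j)$ and all real $\ell\ge1$,*

$$
\|y^{b,j}\|_2\le CN^{s_b}E^{1/2},\qquad |y_0^{b,j}|^2\le CN^{d_{b,j}}E, \tag{13}
$$

$$
|y_0^{b,j}|\le C\bigl(\epsilon\,\ell^{-j}+\ell^{\,d_{b,j}/2}E^{1/2}\bigr), \tag{14}
$$

$$
\Bigl|\sum g^\circ(y_t)\Bigr|\le C\epsilon N^{\kappa_1}E,\qquad
\|y\|_4^4\le C\bigl(\epsilon^2N^{2\kappa_0}E+|y_0|^4\bigr). \tag{15}
$$

*Proof.* Since $y_{N+1}=0$, we have $y^{\rm c}_t=-\sum_{i=1}^{N+1}\Phi^{-i}e^{\rm c}_{t+i-1}$. By (6),

$$
|y_t^{b,j}|\le C\sum_{i=1}^{N+1}i^{\,s_b-1-j}\,|e_{t+i-1}|.
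$$

The inequalities of Young and of Cauchy–Schwarz give the two parts of (13).

In (14) we may assume that $\ell$ is an integer. Solving forward gives

$$
y_t^{b,0}=\lambda_b^t\pi(t)+O(t^{s_b-1/2}E^{1/2}),\qquad \pi(t):=\sum_{i<s_b}\binom tiy_0^{b,i}.
$$

So the polynomial $\theta\mapsto\pi(\ell\theta)$, of degree less than $s_b$, is $O(\epsilon+\ell^{s_b-1/2}E^{1/2})$ at $\theta=0,\dots,s_b-1$. Its coefficients obey the same bound. Hence

$$
|y_0^{b,j}|=|\Delta^j\pi(0)|\le\max_{0\le t\le j}|\pi^{(j)}(t)|\le C\ell^{-j}\bigl(\epsilon+\ell^{s_b-1/2}E^{1/2}\bigr),
$$

which is (14).

In each monomial of $g^\circ$, bound a factor from the largest block by $C\epsilon$ and apply (13) to the other two. This gives the first part of (15). Next, $\|y^{\rm c}\|_4^4\le C\epsilon^2N^{2\kappa_0}E$ by (13). The sequence

$$
y_t^{\rm st}-\Phi^ty_0^{\rm st}=\sum_{i<t}\Phi^{t-1-i}e_i^{\rm st}
$$

is $O(\epsilon)$ in $\ell^\infty$ and $O(E^{1/2})$ in $\ell^2$. So $\|y^{\rm st}\|_4^4\le C(\epsilon^2E+|y_0|^4)$. ∎

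**Theorem 2** (lower bound). *Under (A1) and (A2), $\rho_N\ge c\sigma_N$.*

*Proof.* Suppose that a feasible pair has $\mathcal F<0$ and $\epsilon:=\|(x,u)\|_\infty\le c_1\sigma_N$. In both cases of Definition 2, $\sigma_N\le CN^{-\max\{\kappa_0,\kappa_1\}}$. If $c_1$ is small, (8) and (15) therefore give $0>cE-C|y_0|^3$. With $a:=|y_0|$,

$$
0<a\le\epsilon\le1,\qquad E\le Ca^3. \tag{16}
$$

We show that (16) implies $\epsilon\ge c\sigma_N$ with $c$ independent of $c_1$. For $c_1<c$ this is a contradiction.

*Case 1: $\mathcal N_{\rm st}\ne\{0\}$.* The seminorms $\operatorname{dist}(\eta,\mathcal N_{\rm st})$ and $\operatorname{dist}(\eta,\mathcal N)+|\eta^{\rm c}|$ on $\mathbb R^n$ have the same kernel, so they are equivalent. By (13), there is $\zeta\in\mathcal N_{\rm st}$ with $|y_0-\zeta|\le CN^nE^{1/2}$. Also

$$
\Phi^{N+1}y_0^{\rm st}=-\sum_{t=0}^N\Phi^{N-t}e_t^{\rm st}=O(E^{1/2}).
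$$

The powers of $\Phi$ decay exponentially on $\mathcal X_{\rm st}$, so

$$
\sigma_N^{1/2}|\zeta|\le|\Phi^{N+1}y_0^{\rm st}|+|\Phi^{N+1}(\zeta-y_0)^{\rm st}|\le CE^{1/2}.
$$

Since $N^n\le C\sigma_N^{-1/2}$, we get $a^2\le CE/\sigma_N$. By (16), $\epsilon\ge a\ge c\sigma_N$.

*Case 2: $\mathcal N_{\rm st}=\{0\}$.* There is $\theta>0$ with the following property. If $\eta\ne0$ and $\operatorname{dist}(\eta,\mathcal N)\le\theta|\eta|$, then some nonzero $\zeta\in\mathcal N$ satisfies

$$
|\eta^{b,j}|\ge\theta|\eta|\qquad\text{for all }(b,j)\in\operatorname{supp}\zeta.
$$

Otherwise, unit counterexamples for $\theta\to0$ would have a limit point $\zeta\in\mathcal N$. This $\zeta$ would serve for the terms close to it, a contradiction.

We may assume that $a$ is smaller than any fixed constant, since otherwise $\epsilon\ge c$. By (16), $\operatorname{dist}(y_0,\mathcal N)\le Ca^{3/2}\le\theta a$. Choose $\zeta$ for $\eta=y_0$, and put $d:=d(\zeta)$, $\tau:=\tau(\zeta)$. Apply (13) at an index of $\operatorname{supp}\zeta$ with $d_{b,j}=d$. It gives $a^2\le CN^da^3$, so

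$$
a\ge cN^{-d}. \tag{17}
$$

Now take an index of $\operatorname{supp}\zeta$ with $j/d_{b,j}=\tau$, and apply (14) with $\ell=(c_2/a)^{1/d_{b,j}}$. We obtain

$$
\theta a\le C\epsilon\,(a/c_2)^{\tau}+Cc_2^{1/2}a.
$$

Fix $c_2$ so that the last term is at most $\theta a/2$; then $\ell\ge1$ because $a$ is small. Thus $\epsilon\ge ca^{1-\tau}$. If $\tau\ge1$, this gives $\epsilon\ge c$. If $\tau<1$, then (17) gives $\epsilon\ge cN^{-d(1-\tau)}\ge cN^{-\kappa}$. ∎

## 5. THE UPPER BOUND

We now construct feasible pairs of negative cost from two kinds of test sequences. Fix $(b,j)$ and $4n\le\ell\le N$. Let $\phi$ be smooth on $[0,\infty)$, vanish on $[\ell/2,\infty)$, and satisfy $|\phi^{(i)}|\le C\ell^{j-i}$ for $0\le i\le s_b$. Define the complex sequence

$$
Y_t:=\lambda_b^t\sum_{i<s_b}\Delta^i\phi(t)\,\xi_{b,i}.
$$

By (5), $Y_{t+1}-\Phi Y_t=\lambda_b^{t+1}\Delta^{s_b}\phi(t)\,\xi_{b,s_b-1}$. Hence

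$$
\|Y\|_\infty\le C\ell^j,\qquad \sum|Y_{t+1}-\Phi Y_t|^2\le C\ell^{-d_{b,j}}. \tag{18}
$$

The real and imaginary parts of $Y$ belong to $\mathcal Y_{N-n}$ and also satisfy (18).

The *interior wave* $U^b$ corresponds to $j=0$, $\ell=N$ and $\phi(t)=\chi_1(t/N)$, where $\chi_1\ge0$ is a fixed nonzero smooth function supported in $[1/4,1/2]$. It satisfies

$$
U_0^b=0,\qquad U^b_t=\lambda_b^t\chi_1(t/N)\,\xi_{b,0}+O(1/N). \tag{19}
$$

The *terminal wave* $Z^{b,j,\ell}$ corresponds to $\phi(t)=\binom tj\chi_2(t/\ell)$, where $\chi_2$ is a fixed smooth function equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. It satisfies $Z_0^{b,j,\ell}=\xi_{b,j}$.

**Theorem 3** (upper bound). *Let (A1) and (A2) hold.*

(i) *Suppose that $\mathcal N_{\rm st}\ne\{0\}$, or that $\mathcal N_{\rm st}=\{0\}$ and $\kappa>\kappa_0$. Add cubic forms $\tilde g(x)$, $\tilde K(x)$ to $g$, $K$. Then $\rho_N\le C\sigma_N$ for every $(\tilde g,\tilde K)$ outside a proper affine subspace.*

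(ii) *Suppose that $\mathcal N_{\rm st}=\{0\}$ and $\kappa=\kappa_0$. Replace $g$ by $g-\mu|x|^4$. Then $\rho_N\le C\sigma_N$ for every sufficiently large $\mu$.*

*Proof.* It suffices to consider large $N$. Below, $\Lambda$ is a large constant, fixed before $N\to\infty$. For (i) we find $y$ as in Theorem 1(ii), with $\|y\|_\infty\le C\Lambda\sigma_N$, for which the right side of (9) is negative. In each case we impose one condition on $(g^\circ,K^\circ)$. By Theorem 1(iii), it fails only on a proper affine subspace of the pairs $(\tilde g,\tilde K)$.

*Case 1: $\mathcal N_{\rm st}\ne\{0\}$.* Take $\zeta_N\to\zeta$ from Lemma 3 and assume $K^\circ(\zeta)\ne0$. Put $Y_t:=\Phi^t\zeta_N$ for $t\le N-n$, and $Y_t:=0$ afterwards. Since $\Phi$ is invertible on $\operatorname{Im}\Phi^n$,

$$
E(Y)=|\Phi^{N+1-n}\zeta_N|^2\le C|\Phi^{N+1}\zeta_N|^2\le C\sigma_N.
$$

Also $\|Y\|_4\le C$ and $g^\circ(Y_t)=0$. For $y:=\pm\Lambda\sigma_NY$, with the appropriate sign, the right side of (9) is at most

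$$
\sigma_N^3\bigl(C\Lambda^2-|K^\circ(\zeta)|\Lambda^3+o(1)\bigr)<0.
$$

*Case 2: $\mathcal N_{\rm st}=\{0\}$ and $\kappa=\kappa_1>\kappa_0$.* Take a resonant triple with sizes $s_1\ge s_2\ge s_3$ and $s_2+s_3=\kappa$, and put $s:=s_1+s_2+s_3$. We identify cubic forms with their symmetric complex trilinear extensions. Assume

$$
\alpha:=g^\circ(\xi_{b_1,0},\xi_{b_2,0},\xi_{b_3,0})\ne0.
$$

Some resonant form has this property. Indeed, every form $V\circ\Phi-V$ vanishes on this triple of eigenvectors. So we may take the resonant part of $(l^Ty)^3$, with a real $l$ such that all $l^T\xi_{b_i,0}\ne0$.

Let $Y^i:=N^{s_i}U^{b_i}$. By (19) and resonance,

$$
\Theta(Y^1,Y^2,Y^3)=N^s\Bigl(\alpha N\int\chi_1^3+O(1)\Bigr).
$$

Expand each $Y^i$ into real and imaginary parts. For some choice $X^i$ of these parts, $|\Theta(X^1,X^2,X^3)|\ge cN^{s+1}$. By polarization, one of the eight sequences $Y=\pm X^1\pm X^2\pm X^3$ has $\Theta(Y)\le-cN^{s+1}$. By (18) and (19), $E(Y)\le CN$, $\|Y\|_\infty\le CN^{s_1}$ and $Y_0=0$.

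Put $y:=\Lambda N^{-s}Y$. Then $\|y\|_\infty\le C\Lambda N^{-\kappa}$. Since $\kappa>\kappa_0$, (15) gives $\|y\|_4^4=o(E(y))$. The right side of (9) is at most

$$
N^{1-2s}\bigl(C\Lambda^2-c\Lambda^3+o(1)\bigr)<0.
$$

*Case 3: $\mathcal N_{\rm st}=\{0\}$ and $\kappa=\kappa_2>\max\{\kappa_0,\kappa_1\}$.* Choose $\zeta\in\mathcal N$ with $\kappa=d(1-\tau)$, where $d=d(\zeta)$ and $\tau=\tau(\zeta)$. Assume $K^\circ(\zeta)\ne0$. Give each $(b,j)\in\operatorname{supp}\zeta$ its own length $\ell_{b,j}:=N^{d/d_{b,j}}\le N$, and set

$$
Y_t:=\Phi^t\zeta^{\rm st}+\operatorname{Re}\sum_{(b,j)\in\operatorname{supp}\zeta}\zeta^{b,j}Z_t^{b,j,\ell_{b,j}}
$$

for $t\le N-n$, and $Y_t:=0$ afterwards. Then $Y_0=\zeta$. Truncating the stable part contributes an exponentially small amount to $E$. So (18) gives $E(Y)\le CN^{-d}$ and $\|Y\|_\infty\le CN^{d\tau}$.

Put $y:=\pm\Lambda N^{-d}Y$, so that $\|y\|_\infty\le C\Lambda N^{-\kappa}$. By (15), both $\sum g^\circ(y_t)$ and $\|y\|_4^4$ are $o(N^{-3d})$. With the appropriate sign, the right side of (9) is at most

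$$
N^{-3d}\bigl(C\Lambda^2-|K^\circ(\zeta)|\Lambda^3+o(1)\bigr)<0.
$$

This proves (i).

(ii) If $\kappa=0$, there is nothing to prove, since $\rho_N\le1$. Otherwise take $b$ with $s_b=\kappa$. By (18) and (19), the real or the imaginary part $Y$ of $U^b$ satisfies $\|Y\|_4^4\ge cN$ and $E(Y)\le CN^{1-2\kappa}$. Put $y:=\pm\Lambda N^{-\kappa}Y$, with the sign for which $\Theta(y)\le0$.

Apply Theorem 1(ii) to the original problem. By (9) and (10), the modified cost of the resulting pair is

$$
\mathcal F-\mu\|x\|_4^4\le(C+\mu)E(y)+(C-\mu/16)\|y\|_4^4,
$$

with $C$ independent of $\mu$. For a fixed $\mu\ge16(C+1)$, this is at most $N^{1-4\kappa}(C_\mu\Lambda^2-c\Lambda^4)$, which is negative for large $\Lambda$. ∎

## 6. THE RADIUS FOR PROBLEM (P)

The perturbations in Theorem 3 preserve (A1), (A2) and the accessory problem. Theorems 2 and 3 therefore give our main result.

**Theorem 4** (exact order of the guaranteed radius). *Let (A1) and (A2) hold, and let $\sigma_N$ be given by Definition 2.*

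(i) *We have $\rho_N\ge c\sigma_N$.*

(ii) *If $\mathcal N_{\rm st}\ne\{0\}$, or if $\mathcal N_{\rm st}=\{0\}$ and $\kappa>\kappa_0$, then $\rho_N\asymp\sigma_N$ after adding to $(g,K)$ any pair of cubic forms in $x$ outside a proper affine subspace.*

(iii) *In the remaining case, $\rho_N\asymp\sigma_N$ after adding $-\mu|x|^4$ to $g$, for every sufficiently large $\mu$.*

Thus no lower bound of larger order than $\sigma_N$ holds for all problems with the given accessory problem. In particular, $\kappa$ does not depend on the choice of the basis in (5).

**Corollary 1** (uniform neighborhoods). *Under (A1) and (A2), the accessory problem guarantees $\inf_N\rho_N>0$ if and only if $\Phi$ has no eigenvalue on the unit circle and $\Gamma+W$ is positive definite on $\operatorname{Ker}M$.*

*Proof.* By Definition 2 and Lemma 3, $\inf\sigma_N>0$ exactly when $\mathcal X_{\rm c}=\{0\}$ and $\mathcal N=\{0\}$. ∎

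**Corollary 2** (possible exponents). *Let (A1) and (A2) hold with $\mathcal N_{\rm st}=\{0\}$, as is the case when $r=n$. Then $\kappa\le2n$, with equality exactly when $\Phi$ consists of one Jordan block with eigenvalue $1$. If $\kappa$ is not an integer, then $r<n$, $n\ge10$ and $\kappa\ge56/9$.*

*Proof.* We have $\kappa_0\le n$, $\kappa_1\le2n$ and $\kappa_2\le2n-1$. The equality $\kappa_1=2n$ means that there is a single block, of size $n$, with $\lambda^3=1$. Since $\Phi$ is real, $\lambda=1$.

Let $\kappa$ be noninteger. Then $\kappa=\kappa_2>\kappa_0$, so $\mathcal N\ne\{0\}$ and $r<n$. Write $\kappa=d(1-j/d')$, where $d=d_{b,i}=d(\zeta)$, $d'=d_{b',j}$ and $j/d'=\tau(\zeta)$. Necessarily $j\ge1$ and $d\ne d'$, so $d\le d'-2$. Also $b\ne b'$, since otherwise $i>j$ and $i/d>j/d'$. Now

$$
\frac{d'+3}2\le\frac{d'+1}2+j=s_{b'}<\kappa\le(d'-2)\Bigl(1-\frac1{d'}\Bigr),
$$

which forces $d'\ge9$. Thus $s_{b'}\ge6$ and $d>\kappa>6$. Consequently $s_b\ge4$ and $n\ge10$. If $\kappa<7$, then $s_{b'}=6$. This leaves only $d'=9$, $j=1$ and $d=7$, that is, $\kappa=56/9$. ∎

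*Remark 2* (examples). Every invertible real $\Phi$ of spectral radius at most $1$ occurs, together with every subspace $\mathcal N$. Take $m=n$ and

$$
f=(I-\Phi)x+u,\qquad g=\tfrac12|u|^2,\qquad K=0,\qquad \varphi=Mx,\quad\operatorname{Ker}M=\mathcal N.
$$

Then (A1) and (A2) hold, as do all the invertibility and normality hypotheses of [5]. Terminal waves with $\ell\to\infty$ and truncated stable solutions give paths of arbitrarily small cost from every point, a phenomenon known as null controllability with vanishing energy [13]. Hence $W=0$ and $F=0$, and $\Phi,\mathcal N$ are the objects of Lemma 2.

(a) Let $n=1$ and $0<|\Phi|<1$. A fixed endpoint gives $\sigma_N=1$, whereas a free endpoint gives $\sigma_N=\Phi^{2N+2}$.

(b) Let $n=r=2$, and let $\Phi$ be the rotation by $\theta\in(0,\pi)$. Then $\kappa=2$ for $\theta=2\pi/3$, and $\kappa=1$ for every other angle.

(c) Let $n=10$, and let $\Phi$ have two real blocks (5) with eigenvalue $-1$ and sizes $s_1=4$, $s_2=6$. Let $\mathcal N$ be spanned by $\xi_{1,0}+\xi_{2,1}$. Then $\kappa_0=6$, $\kappa_1=0$, $d=7$ and $\tau=1/9$. For generic cubic terms,

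$$
\rho_N\asymp N^{-56/9}.
$$

So both numerical bounds in the last assertion of Corollary 2 are attained. The interior wave $U^2$ shows that the least eigenvalue of $\mathcal J_N$, relative to $\|(\eta,v)\|_2^2$, is $O(N^{-12})$ here. An estimate through that eigenvalue would therefore miss the true order.

*Remark 3.* Part (iii) of Theorem 4 cannot be replaced by a statement about generic cubic terms. Take $n=r=1$ and $\Phi=-1$ in Remark 2, with $g=\frac12u^2+\alpha x^3+x^4$. Then $\kappa=\kappa_0=1$ and $|z_t|=|y_t+y_{t+1}|$. Since

$$
\Bigl|\sum y_t^3\Bigr|=\tfrac12\Bigl|\sum(y_t^3+y_{t+1}^3)\Bigr|\le\sum|z_t|\,(y_t^2+y_{t+1}^2),
$$

we have $\rho_N=1$ for all $N$ whenever $|\alpha|$ is small.
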